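# CONJUGATE GRADIENT METHODS WITH INEXACT LINEAR SEARCHES AND GRADIENTS OF UNKNOWN LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a strictly convex quadratic in $n\ge3$ variables can be minimized with $n+1$ gradient evaluations and a fixed number of stored vectors, when the nonzero step lengths are arbitrary and each gradient is known only up to its own positive factor. No deterministic method needs fewer evaluations in the worst case. Conic functions with an unknown horizon are minimized from $n+10$ such evaluations, provided that the steps stay in the domain and the first nine step lengths are positive. Arithmetic is exact throughout.

## 1. Introduction

The method of conjugate gradients is attractive for large problems because it stores only a few vectors. It was introduced for linear equations by Hestenes and Stiefel [1] and carried over to optimization by Fletcher and Reeves [2]. With exact linear searches it minimizes a strictly convex quadratic $\psi$ of $n$ variables in at most $n$ steps.

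Nazareth and Nocedal [3] showed that the searches need not be exact. When the gradients are made conjugate by the Gram-Schmidt process, each row of coefficients is constant beyond the first superdiagonal. Hence $n+1$ gradients and a fixed number of vectors yield the minimum, whatever nonzero steps are taken. Other methods with this property are given in [4], [5] and, recently, [6].

All these methods use the difference of two gradients as a product with the Hessian, so they need the lengths of the gradients. The lengths are lost when gradients are normalized or clipped. They are also lost when the objective is an *extended quadratic* $F(\psi(x))$, with $F$ unknown and $F'>0$. Methods for extended quadratics include [7], [8], [9]. The closest to our work are those of Abaffy and Sloboda [10], which allow inexact searches. Finite termination has also been obtained for the conic functions of Davidon [11], by Gourgeon and Nocedal [12] and Lukšan [13], and for functions of a quadratic and one linear form, by Lukšan [14].

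As far as we know, the limited storage methods for these classes with unknown $F$ make additional evaluations on each search line. Three collinear gradients generally determine their relative lengths, and this leads to about $2n$ evaluations. Unknown lengths of normals also arise in fitting quadrics, where the whole matrix is stored [15]. Recent work on optimization from gradient directions [16], [17] concerns convergence rates for general functions.

In this paper we prove that losing the lengths costs nothing when $n\ge3$. If a vector $s$ is conjugate to all later steps, its inner product with the gradient stays constant. Exact searches would make the constant zero. When it is not zero, it reveals the length of every later gradient. The difficulty is to reach this situation without wasting an evaluation and without any control over the step lengths. We do so by a suitable choice of the third direction (Sections 4 and 5). The following results are then stated in Section 6.

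1. For arbitrary nonzero step lengths and $3\le k\le n$, at most $k+1$ gradient directions give exactly the point reached by $k$ steps of conjugate gradients with exact searches. A fixed number of vectors is stored.
2. For every $n\ge2$ the resulting count, $\max(n,3)+1$, is the least possible for a deterministic method.
3. For $n\ge3$, an increasing function of a conic function with a minimum is minimized from $n+10$ gradient directions. The horizon need not be known. The steps must stay in the domain, and the first nine step lengths must be positive.
4. If $C$ is known and has rank $r\le n-2$, minimizing $F(\psi(x),Cx)$, with $\partial F/\partial\psi>0$, is reduced to a problem in $r$ variables by $n+r+5$ gradient directions. The step lengths are arbitrary positive numbers, and $O(r+1)$ vectors are stored.

Sections 2 and 3 contain background material.

## 2. Notation

(a) $\psi(x)=a+b^Tx+\frac12x^TAx$, where $A$ is an $n\times n$ symmetric positive definite matrix and $n\ge2$. Its gradient is $g(x)$, its minimizer is $x_{\min}$, and $g_i=g(x_i)$.

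(b) An *evaluation* at $x_i$ returns a vector $u_i$ with $g_i=t_iu_i$. The factors $t_i>0$ are unknown and unrelated to one another. If $u_i=0$ then $x_i=x_{\min}$, and we stop.

(c) A *step* along a direction $d_i$ leads to $x_{i+1}=x_i+\lambda_id_i$, where an evaluation is made. The method chooses $d_i$. It is then told $\lambda_i\ne0$, over which it has no control.

(d) $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i=As_i$.

(e) $K_k=\operatorname{span}(g_1,Ag_1,\dots,A^{k-1}g_1)$, and $m$ is the largest dimension of these spaces. Thus $m$ is at most the number of distinct eigenvalues of $A$.

(f) $\hat x_{k+1}$ minimizes $\psi$ over $x_1+K_k$, and $\hat g_{k+1}=g(\hat x_{k+1})$. For $k\ge m$ we have $\hat x_{k+1}=x_{\min}$.

Multiplying $\psi$ by a positive constant changes neither $K_k$ nor $\hat x_k$. We may therefore set any one $t_i$ equal to 1.

## 3. Preliminaries

Two known facts about conjugate directions will be needed. The second is used only for Theorem 4.

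**Lemma 1.** *Let $\hat x_1=x_1$, $\hat g_1=g_1$ and $p_1=-g_1$. For $k=1,\dots,m$ we have $\hat g_k\neq0$, and the points $\hat x_{k+1}$ are generated by*

$$
\begin{aligned}
\hat\lambda_k&=\frac{\hat g_k^T\hat g_k}{p_k^TAp_k},\qquad
\hat x_{k+1}=\hat x_k+\hat\lambda_kp_k,\qquad
\hat g_{k+1}=\hat g_k+\hat\lambda_kAp_k,\\
p_{k+1}&=-\hat g_{k+1}+\frac{\hat g_{k+1}^T\hat g_{k+1}}{\hat g_k^T\hat g_k}\,p_k .
\end{aligned}\tag{3.1}
$$

*The vectors $p_1,\dots,p_k$ are mutually conjugate and span $K_k$, and $p_k^T\hat g_k=-\hat g_k^T\hat g_k$.*

*Proof.* See [1].

**Lemma 2.** *Let $B$ be a symmetric positive definite operator on a space of dimension $N$, and let $b_1,\dots,b_p$ be given. Then all the vectors $B^{-1}b_j$ can be found from at most $N$ products with $B$, storing $O(p)$ vectors.*

*Proof.* This is a form of the band and block methods of [18], [19]. See Appendix 1.

## 4. Basic Relations

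Take $d_1=-u_1$. Since $g_2=g_1+As_1$, the vectors $u_1,u_2$ are linearly independent exactly when $m\ge2$. Suppose that they are, and take

$$d_2=-\frac{u_1}{\|u_1\|}-\frac{u_2}{\|u_2\|}.$$

Then $d_2^Tu_1<0$ and $d_2^Tu_2<0$. The columns of $S=(s_1,s_2)$ form a basis of $K_2=\operatorname{span}(u_1,u_2)$. Put

$$\sigma=s_2^Tu_1\ne0,\qquad \alpha=(s_1+s_2)^Tu_2,\qquad \beta=s_1^Tu_3 .$$

The symmetry of $A$ gives $s_1^Ty_2=s_2^Ty_1$, that is,

$$\sigma t_1=\alpha t_2-\beta t_3. \tag{4.1}$$

The rows of $S^TA$ are $(t_2u_2-t_1u_1)^T$ and $(t_3u_3-t_2u_2)^T$. Eliminating $t_1$ by (4.1), we obtain

$$
S^TA=t_2V+t_3W,\qquad
V=\begin{pmatrix}u_2^T-(\alpha/\sigma)u_1^T\\-u_2^T\end{pmatrix},\qquad
W=\begin{pmatrix}(\beta/\sigma)u_1^T\\u_3^T\end{pmatrix}. \tag{4.2}
$$

Let $w=S^Tu_3$. After a third step, $S^Tg_4=S^Tg_3+\lambda_3S^TAd_3$, and so

$$t_4\,S^Tu_4=t_2\,(\lambda_3Vd_3)+t_3\,(w+\lambda_3Wd_3). \tag{4.3}$$

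This is a pair of linear equations for $t_2,t_3$. Its determinant is

$$
\lambda_3\,[\,\delta_1(d_3)+\lambda_3\delta_2(d_3)\,],\qquad
\delta_1(d)=\det(Vd,\,w),\quad \delta_2(d)=\det(Vd,\,Wd). \tag{4.4}
$$

The linear form $\delta_1$ and the quadratic form $\delta_2$ are known after three evaluations. We look for a direction $d_3$ that makes (4.4) nonzero for *every* $\lambda_3\ne0$.

## 5. Implications

**Lemma 3.** *Suppose that $m\ge2$ and $u_3\ne0$, and let $H$ be the plane $-u_3+K_2$.*

*(i) There is a $d\in H$ for which exactly one of $\delta_1(d)$, $\delta_2(d)$ is zero.*

*(ii) If $d_3$ is such a vector, then for every $\lambda_3\ne0$ we have $S^Tu_4\ne0$, and (4.1), (4.3) determine the ratios $t_1:t_2:t_3:t_4$.*

*(iii) Let $s$ be a column of $S$ with $s^Tu_4\ne0$. If $d_4,\dots,d_k$ are conjugate to $s$, then $s^Tu_{k+1}\ne0$ and*

$$t_{k+1}=t_4\,\frac{s^Tu_4}{s^Tu_{k+1}}. \tag{5.1}$$

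*Proof.*

(i) First suppose that $w=0$. Then $\delta_1\equiv0$ and $\beta=0$, so that

$$\delta_2(d)=\big[(u_2-(\alpha/\sigma)u_1)^Td\big]\,\big[u_3^Td\big].$$

Since $u_3$ is orthogonal to $K_2$, the second factor equals $-\|u_3\|^2$ on $H$. The first factor is not constant on $H$, because $u_2-(\alpha/\sigma)u_1$ is a nonzero vector of $K_2$. Hence $\delta_2(d)\ne0$ for some $d\in H$.

Now suppose that $w\ne0$. Consider the $2\times2$ matrices

$$
M=S^TAS,\qquad
N=WS=\begin{pmatrix}(\beta/\sigma)\,u_1^Ts_1&\beta\\ \beta&u_3^Ts_2\end{pmatrix}.
$$

Both are symmetric, and $M$ is positive definite. We claim that $N$ is not a multiple of $M$. If $N=\theta M$, comparison of the first columns gives

$$(\beta/\sigma)\,S^Tu_1=\theta\,S^T(t_2u_2-t_1u_1).$$

The map $S^T$ is one-to-one on $K_2$, and $u_1,u_2$ are independent vectors of $K_2$. Thus $\theta=0$ and $N=0$. The second row of $N$ is $w^T$, so this is a contradiction.

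It follows that $M^{-1}N$ has distinct real eigenvalues $\nu_1,\nu_2$, with eigenvectors $\xi_1,\xi_2$. By (4.2), $t_2VS=M-t_3N$. For $\xi=\eta_1\xi_1+\eta_2\xi_2$ we therefore have

$$
t_2\,\delta_2(S\xi)=\det(M\xi,N\xi)=\det M\;\det(\xi_1,\xi_2)\,(\nu_2-\nu_1)\,\eta_1\eta_2 .
$$

Writing the points of $H$ as $-u_3+S\xi$, we conclude that on $H$

$$\delta_2=\kappa\,(\eta_1-\eta_1^0)(\eta_2-\eta_2^0)+\text{constant},\qquad \kappa\ne0 .$$

The zero set of $\delta_2$ in $H$ is thus a hyperbola or a pair of crossing lines. It is not all of $H$, and it is not contained in a line.

The function $\delta_1$ is affine on $H$. If it vanishes identically there, choose $d$ with $\delta_2(d)\ne0$. Otherwise its zero set is a line or is empty, and we choose a zero of $\delta_2$ outside that set.

(ii) The determinant (4.4) is nonzero for every $\lambda_3\ne0$. Since $(t_2,t_3)\ne0$, the right side of (4.3) is nonzero, and so $S^Tu_4\neq0$. Equation (4.3) gives $t_2/t_4$ and $t_3/t_4$. Then (4.1) gives $t_1/t_4$.

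(iii) For $4\le j\le k$ we have $s^Ty_j=\lambda_js^TAd_j=0$. Hence $s^Tg_{k+1}=s^Tg_4\ne0$, which is (5.1). $\square$

The matrix $M$ is used only in the proof. Finding $d_3$ requires only the known polynomials $\delta_1,\delta_2$ on a plane.

It remains to deal with the case in which $g_1$ is an eigenvector. Evaluations on the first line then reveal only signs, and we must leave that line.

**Lemma 4.** *Suppose that $m=1$ and $u_2\ne0$. Let $e=u_1/\|u_1\|$, and let $v$ be a unit vector orthogonal to $e$. Take $d_2=v-u_2$ and $d_3=\pm e$. For $i=3,4$ put $z_i=e^T(x_i-x_1)$ and $\rho_i=e^Tu_i/v^Tu_i$. Then*

$$x_{\min}=x_1+\frac{\rho_4z_3-\rho_3z_4}{\rho_4-\rho_3}\,e .$$

*Proof.* Here $Ae=\mu e$ with $\mu>0$, $x_{\min}=x_1+z^*e$ for some $z^*$, and $u_2$ is parallel to $e$. For $i=3,4$ we have $x_i-x_{\min}=(z_i-z^*)e+\lambda_2v$. Thus

$$e^Tg_i=\mu(z_i-z^*),\qquad v^Tg_i=\lambda_2\,v^TAv\ne0.$$

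So $\rho_i$ is a fixed nonzero multiple of $z_i-z^*$. Since $z_3\ne z_4$, the formula follows. $\square$

## 6. Algorithms

Take $d_1=-u_1$. If $u_1,u_2$ are dependent, finish by Lemma 4. Otherwise proceed as follows.

$$
\left.
\begin{aligned}
&\text{Take } d_2 \text{ as in Section 4 and } d_3 \text{ as in Lemma 3(i).}\\
&\text{Set } t_4=1,\ \text{find } t_1,t_2,t_3 \text{ from (4.1), (4.3), and form } y_1,y_2,y_3.\\
&\text{Apply (3.1) for } k=1,2,3,\ \text{stopping if } \hat g_{k+1}=0.\\
&\text{Choose } s\in\{s_1,s_2\} \text{ with } s^Tu_4\ne0.\\
&\text{For } k=4,5,\dots,\ \text{while } \hat g_k\ne0:\\
&\qquad \text{step along } d_k=p_k,\\
&\qquad g_{k+1}=\frac{s^Tu_4}{s^Tu_{k+1}}\,u_{k+1},\qquad Ap_k=\frac{g_{k+1}-g_k}{\lambda_k},\\
&\qquad \text{apply (3.1).}
\end{aligned}
\right\}\tag{6.1}
$$

Carrying $\hat g_k$ alongside the actual gradients is Dixon's device [4], and $\hat x_k-x_k$ is the correction vector of [3]. What is new is the start and the recovery of the lengths.

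**Theorem 1.** *Let $n\ge2$. For all nonzero step lengths and all positive factors $t_i$, the method above has the following properties.*

*(i) For every $k\ge3$, the point $\hat x_{k+1}$ is obtained from at most $k+1$ evaluations. In particular, $x_{\min}$ is obtained from at most $\max(m,3)+1$ evaluations.*

*(ii) For $4\le k\le m$, the direction $d_k$ is conjugate to all earlier directions and satisfies $d_k^Tg_k<0$.*

*(iii) The number of stored vectors is bounded by an absolute constant. From $k=4$ onward, six vectors are carried from one iteration to the next.*

*Proof.* Lemma 4 covers $m=1$, so let $m\ge2$. By Lemma 3(ii), the vectors $g_1,\dots,g_4$ are known after four evaluations. Hence $A$ is known on $\operatorname{span}(s_1,s_2,s_3)$.

If $m=2$, this space is $K_2$. If $m\ge3$, then $s_2\in K_2\setminus K_1$ implies that $g_3=g_2+As_2$ lies in $K_3\setminus K_2$. The same is then true of $d_3\in-u_3+K_2$, and the space is $K_3$. In both cases it contains $p_k$ for $k\le\min(m,3)$. So these iterations of (3.1) require no further evaluation.

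For $4\le k\le m$, Lemma 1 shows that $p_k$ is conjugate to $K_{k-1}$. This space contains $s$ and all earlier directions. By induction and Lemma 3(iii), the formula for $g_{k+1}$ in (6.1) is correct, and hence so is the formula for $Ap_k$. Each such iteration of (3.1) costs one evaluation, which proves (i).

Since $x_k-\hat x_k\in K_{k-1}$, we have $d_k^Tg_k=p_k^T\hat g_k<0$. This completes (ii).

For (iii), the start involves only four points and four evaluations. The loop carries $x_k$, $g_k$, $\hat x_k$, $\hat g_k$, $p_k$ and $s$. $\square$

When the true gradients are supplied, Theorem 1 gives the termination property of [3], with the same worst-case count for $n\ge3$. It gives that count for every extended quadratic as well, without using $F$ or any function value.

The direction $d_3$ need not be downhill. If a downhill direction is wanted, take any $d_3\in H$ with $u_3^Td_3<0$ and $\delta_2(d_3)\ne0$. Such directions exist, since $\delta_2$ is a nonzero polynomial on $H$ and the inequality holds near $-u_3$. By (4.4), Theorem 1 then remains true provided that the third search avoids the one value $-\delta_1(d_3)/\delta_2(d_3)$. This value is known before the search begins.

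The count cannot be lowered.

**Theorem 2.** *Let $n\ge2$. No deterministic method identifies $x_{\min}$ for every $\psi$ from fewer than $\max(n,3)+1$ evaluations, even if it chooses the points itself and has unlimited storage. For $n\ge3$ this remains true when each evaluation returns the exact values of $\psi$ and $g$.*

*Proof.* See Appendix 2. The part concerning exact gradients is a standard adversary argument, of the kind used in [20].

We turn to functions whose level sets are not concentric. Write $X=(x,1)\in\mathbb R^{n+1}$, and let

$$\phi(x)=\frac{X^TQX}{(c^TX)^2}\qquad\text{on}\qquad\Omega=\{x:c^TX>0\}, \tag{6.2}$$

where $Q$ is symmetric positive definite. Up to an additive constant, these are the conic functions of [11] that are obtained from strictly convex quadratics by a collinear change of variables. The hyperplane $c^TX=0$ is the horizon.

**Theorem 3.** *Let $n\geq2$, and suppose that $\phi$ has a minimizer in $\Omega$. Let $Q$ and $c$ be unknown, and let each evaluation return an unknown positive multiple of $\nabla\phi$. There is a method, storing a fixed number of vectors, which finds the minimizer from at most $\max(n,3)+10$ evaluations. The step lengths are arbitrary nonzero numbers, except that the first nine are positive and all points lie in $\Omega$.*

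*Proof.* See Appendix 3.

The theorem applies to $F(\phi(x))$ whenever $F'>0$. The class (6.2) contains all strictly convex quadratics up to an additive constant. By Theorem 2, the count is therefore within nine of the best possible.

Finally consider $f(x)=F(\psi(x),Cx)$, where $F$ is differentiable and $\partial F/\partial\psi>0$. Every stationary point of $f$ lies in the affine space

$$\mathcal M=\{x: g(x)\in\operatorname{range}C^T\},$$

whose dimension is the rank of $C$.

**Theorem 4.** *Let $C$ be a known $r\times n$ matrix of rank $r\le n-2$. Suppose that an evaluation at $x$ returns $\tau g(x)+C^T\mu$, where $\tau>0$ and $\mu$ are unknown and vary arbitrarily. There is a method which, for arbitrary positive step lengths, determines $\mathcal M$ from at most $n+r+5$ evaluations and stores $O(r+1)$ vectors.*

*Proof.* See Appendix 4.

For $r=1$ this is the class considered in [14], and a single minimization along the line $\mathcal M$ completes the solution.

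Only the range of $C^T$ has to be known in Theorem 4, and it can sometimes be found from the evaluations. Along a line through $x$ with direction $d$, all evaluations lie in $\operatorname{span}(g(x),Ad)+\operatorname{range}C^T$. Suppose that on each of three lines $r+2$ evaluations are independent, and that the three spans meet in a space of dimension $r$. That space is then $\operatorname{range}C^T$. This test may fail for some $F$, and we make no claim in that case.

All our results assume exact arithmetic, including tests for zero. Formula (5.1) may be sensitive to errors when $s$ is nearly orthogonal to $u_{k+1}$. We have not analysed the effect of rounding.

## References

[1] Hestenes, M.R. and E. Stiefel (1952), "Methods of Conjugate Gradients for Solving Linear Systems," J. Res. Nat. Bur. Standards, 49, pp. 409-436.

[2] Fletcher, R. and C.M. Reeves (1964), "Function Minimization by Conjugate Gradients," Computer Journal, 7, pp. 149-154.

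[3] Nazareth, L. and J. Nocedal (1978), "Properties of Conjugate Gradient Methods with Inexact Linear Searches," Technical Report SOL 78-1, Stanford University.

[4] Dixon, L.C.W. (1975), "Conjugate Gradient Algorithms: Quadratic Termination without Linear Searches," J. Inst. Math. Appl., 15, pp. 9-18.

[5] Nazareth, L. (1977), "A Conjugate Direction Algorithm without Line Searches," J. Optim. Theory Appl., 23, pp. 373-387.

[6] Ansari-Önnestam, A. and A. Forsgren (2024), "Finite Newton-Step Generation via Subspace Quasi-Newton Methods for Quadratic Problems," arXiv:2407.03072.

[7] Spedicato, E. (1976), "A Variable-Metric Method for Function Minimization Derived from Invariancy to Nonlinear Scaling," J. Optim. Theory Appl., 20, pp. 315-329.

[8] Boland, W.R., E.R. Kamgnia and J.S. Kowalik (1979), "A Conjugate-Gradient Optimization Method Invariant to Nonlinear Scaling," J. Optim. Theory Appl., 27, pp. 221-230.

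[9] Sloboda, F. (1980), "A Generalized Conjugate Gradient Algorithm for Minimization," Numer. Math., 35, pp. 223-230.

[10] Abaffy, J. and F. Sloboda (1983), "Imperfect Conjugate Gradient Algorithms for Extended Quadratic Functions," Numer. Math., 42, pp. 97-105.

[11] Davidon, W.C. (1980), "Conic Approximations and Collinear Scalings for Optimizers," SIAM J. Numer. Anal., 17, pp. 268-281.

[12] Gourgeon, H. and J. Nocedal (1985), "A Conic Algorithm for Optimization," SIAM J. Sci. Stat. Comput., 6, pp. 253-267.

[13] Lukšan, L. (1986), "Conjugate Gradient Algorithms for Conic Functions," Aplikace Matematiky, 31, pp. 427-440.

[14] Lukšan, L. (1986), "Conjugate Direction Algorithms for Extended Conic Functions," Kybernetika, 22, pp. 31-46.

[15] Birdal, T., B. Busam, N. Navab, S. Ilic and P. Sturm (2019), "Generic Primitive Detection in Point Clouds Using Novel Minimal Quadric Fits," arXiv:1901.01255.

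[16] Scheinberg, K. and Z. Xiong (2026), "Function-free Optimization via Comparison Oracles," arXiv:2604.26867.

[17] Richtárik, P. and A. Mahran (2026), "Near-Optimal Smooth Convex Optimization with a Comparison Oracle," arXiv:2611.29533.

[18] Ruhe, A. (1979), "Implementation Aspects of Band Lanczos Algorithms for Computation of Eigenvalues of Large Sparse Symmetric Matrices," Math. Comp., 33, pp. 680-687.

[19] O'Leary, D.P. (1980), "The Block Conjugate Gradient Algorithm and Related Methods," Linear Algebra Appl., 29, pp. 293-322.

[20] Nemirovsky, A.S. (1992), "Information-Based Complexity of Linear Operator Equations," J. Complexity, 8, pp. 153-175.

[21] Beale, E.M.L. (1972), "A Derivation of Conjugate Gradients," in F.A. Lootsma, ed., Numerical Methods for Non-Linear Optimization, Academic Press, London, pp. 39-43.

## APPENDIX 1

**Proof of Lemma 2**

Keep a list of vectors, initially $b_1,\dots,b_p$, and repeatedly remove its first entry. Discard the entry if it is zero. Otherwise call it $d_k$ and compute $Bd_k$. Subtract from each remaining entry its projection on $d_k$, in the inner product defined by $B$. Then append $Bd_k$, less its projections on $d_1,\dots,d_k$ in that inner product.

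Every entry is conjugate to all the directions found so far. Thus the $d_k$ are mutually conjugate, there are at most $N$ of them, and the list eventually becomes empty.

The list never has more than $p$ entries. The entry appended at stage $i$ is therefore removed no later than stage $i+p$, so $Bd_i$ is a combination of the $d_j$ with $j\le i+p$. Consequently

$$(Bd_k)^TBd_i=d_k^TB(Bd_i)=0\qquad\text{for } i<k-p,$$

and only the last $p+1$ pairs $(d_i,Bd_i)$ need be kept.

At the end, the span of the $d_i$ is invariant under $B$ and contains every $b_j$. Hence

$$B^{-1}b_j=\sum_i\frac{d_i^Tb_j}{d_i^TBd_i}\,d_i .$$

These sums are accumulated as the directions appear. $\square$

## APPENDIX 2

**Proof of Theorem 2**

We may suppose that the method never repeats a point and makes all the evaluations allowed. Let $\mathcal A_k$ be the affine hull of its first $k$ points, and put $L_k=\mathcal A_k-x_1$. For $v\perp L_k$ and $\theta\ge0$, the quadratic

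$$\psi_\theta(x)=\psi(x)+\tfrac12\theta\,\big(v^T(x-x_1)\big)^2 \tag{A.1}$$

has the same values and gradients as $\psi$ on $\mathcal A_k$. Its minimizer is

$$x_{\min}-\frac{\theta\,v^T(x_{\min}-x_1)}{1+\theta\,v^TA^{-1}v}\,A^{-1}v .$$

We claim that for each $k\le n$ there is a $\psi$ with $x_{\min}\notin\mathcal A_k$. This is clear for $k=1$. Suppose that it holds for some $k<n$. The first $k$ answers fix $x_{k+1}$, and $L_{k+1}$ is a proper subspace containing $L_k$. Since $A^{-1}L_k^\perp$ is a complement of $L_k$, it is not contained in $L_{k+1}$. Each of the conditions

$$v^T(x_{\min}-x_1)\ne0,\qquad A^{-1}v\notin L_{k+1}$$

thus excludes only a proper subspace of $L_k^\perp$. Choose $v$ satisfying both. The minimizer of $\psi_\theta$ then lies outside $\mathcal A_{k+1}$ for all but at most one $\theta$. This proves the claim.

For $k=n$, formula (A.1) now gives quadratics with the same first $n$ answers and different minimizers. So $n+1$ evaluations are needed, even with exact values and gradients.

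It remains to exclude three evaluations when $n=2$. Let the answers be the normalized gradients. By the claim, there is a $\psi$ whose minimizer is off the line through $x_1$ and $x_2$. Then $u_1,u_2$ are independent, and they fix $x_3$.

For $z$ near $x_{\min}$, define $A'$ by $A'(x_i-z)=t_iu_i$ for $i=1,2$. This matrix is symmetric exactly when

$$t_1(x_2-z)^Tu_1=t_2(x_1-z)^Tu_2 . \tag{A.2}$$

If it is also positive definite, the quadratic with Hessian $A'$ and minimizer $z$ gives the same first two answers. At $z=x_{\min}$ we have $A'=A$.

If both sides of (A.2) vanish at $x_{\min}$, move $z$ slightly along the line defined by (A.2). Both sides become nonzero, because $u_1,u_2$ are independent, and $A'$ remains positive definite. We may thus assume that both sides are nonzero at $x_{\min}$. Every nearby $z$ then satisfies (A.2) after a small change in $t_2$. We can therefore choose $\psi$ so that $x_{\min}$ is on no line through two of $x_1,x_2,x_3$.

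If the three points are collinear, (A.1) changes the minimizer without changing the answers.

Otherwise, consider the affine map taking the values $\theta_ig_i$ at $x_i$, for $i=1,2,3$. The symmetry of its matrix is one homogeneous linear condition on $(\theta_1,\theta_2,\theta_3)$, and $(1,1,1)$ satisfies it. There are therefore solutions arbitrarily near $(1,1,1)$ whose entries are not all equal. These give strictly convex quadratics with the same three answers.

Write $x_{\min}=\sum\omega_ix_i$ with $\sum\omega_i=1$. All the $\omega_i$ are nonzero. Up to a factor, $\sum\omega_ig_i=0$ is the only linear relation among the $g_i$. Hence $\sum\omega_i\theta_ig_i\ne0$, and the minimizer has changed. $\square$

## APPENDIX 3

**Proof of Theorem 3**

We find $c$ from ten evaluations, and then use the collinear scaling of [11] to apply Theorem 1.

*The ten points.* Let $v_1,v_2$ be independent. Take three steps along $v_1$, three along $v_2$, two along $v_1+v_2$, and one along $v_1$. Because the step lengths are positive, the points are distinct and are arranged in a plane as follows.

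- $x_1,\dots,x_4$ lie on a first line.
- $x_5,x_6,x_7$ lie on a second line, and not on the first.
- $x_8,x_9$ lie on a third line, and not on the first two.
- $x_{10}$ lies on none of these lines.

A polynomial of degree at most three on the plane that vanishes at all ten points is zero. Indeed, the equations of the three lines can be divided out in turn, and the remaining constant vanishes at $x_{10}$.

*The restriction to the plane.* Define

$$\Gamma(X)=(c^TX)\,QX-(X^TQX)\,c .$$

For $x\in\Omega$, the first $n$ components of $\Gamma(X)$ form a positive multiple of $\nabla\phi(x)$. Also $X^T\Gamma(X)=0$. Hence the known vector $U_i=(u_i,\,-u_i^Tx_i)$ is a positive multiple of $\Gamma(X_i)$.

Let $E$ be the matrix with columns $(v_1,0)$, $(v_2,0)$, $X_1$, and write $X_i=Ez_i$ with $z_i\in\mathbb R^3$. Put $Q_0=E^TQE$ and $c_0=E^Tc$. Then $Q_0$ is positive definite and $c_0\ne0$. Define $M_0$ by $M_0z=(Q_0z)\times c_0$. The formula for the vector triple product gives

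$$E^T\Gamma(Ez)=z\times M_0z . \tag{A.3}$$

The matrix $M_0$ is a nonzero skew-symmetric matrix times $Q_0$, so it is similar to a nonzero skew-symmetric matrix. Its eigenvalues are therefore $0$ and a pair of nonzero imaginary numbers. Its trace is zero, and its left null space is spanned by $c_0$.

Consider the linear equations for a $3\times3$ matrix $M$:

$$\operatorname{tr}M=0,\qquad (E^TU_i)^TMz_i=0\quad(i=1,\dots,10). \tag{A.4}$$

We claim that their solutions are exactly the multiples of $M_0$. By (A.3), $M_0$ is a solution. For any solution $M$, the cubic form $\det(z,M_0z,Mz)$ vanishes at the ten points, and so it vanishes identically.

Pass to a complex basis in which $M_0=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$, and let $\zeta$ be the coordinate vector. The identity becomes

$$
(\mu_3-\mu_2)\zeta_2\zeta_3(M\zeta)_1+(\mu_1-\mu_3)\zeta_3\zeta_1(M\zeta)_2+(\mu_2-\mu_1)\zeta_1\zeta_2(M\zeta)_3=0 .
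$$

The $\mu_i$ are distinct, and the six off-diagonal entries of $M$ multiply six different monomials. These entries are therefore zero. The diagonal entries satisfy one nontrivial linear equation. The resulting two-dimensional space is spanned by $I$ and $M_0$, and the condition on the trace proves the claim.

*The horizon.* Solving (A.4), we obtain $M=\rho M_0$ with an unknown $\rho\ne0$. From its left null space we obtain $c_0$ up to a factor.

If $E^TU_i\ne0$, then $\rho\Gamma(X_i)$ is known. It is the multiple of $U_i$ that $E^T$ maps to $z_i\times Mz_i$. By (A.3), $E^TU_i=0$ only when $z_i$ is a real eigenvector of $M_0$, and this occurs for at most one $i$. So $\rho\Gamma$ is known at three of $X_1,\dots,X_4$.

These three vectors are pairwise independent and lie in the two-dimensional space $T$ spanned by $X_1$ and $(v_1,0)$. Since $\Gamma$ is homogeneous and quadratic, they determine $\rho\Gamma$ on all of $T$. Using $c_0$, find a nonzero $Y\in T$ with $c^TY=0$. Then

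$$\rho\,\Gamma(Y)=-\rho\,(Y^TQY)\,c$$

is a known nonzero multiple of $c$. Normalize it so that $c^TX_{10}=1$. This multiplies $\phi$ by a positive constant.

*The change of variables.* Let $h$ consist of the first $n$ components of $c$, and put

$$w=\frac{x-x_{10}}{c^TX},\qquad\text{so that}\qquad x=x_{10}+\frac{w}{1-h^Tw}.$$

This maps $\Omega$ one-to-one onto $\{w:h^Tw<1\}$ and takes segments to segments. Moreover

$$\frac{X}{c^TX}=X_{10}+(w,0)-(h^Tw)X_{10}$$

is an injective affine function of $w$. Hence $\phi$ is a strictly convex quadratic function of $w$. The minimizer of this quadratic is the image of the minimizer of $\phi$.

The Jacobian of $x$ with respect to $w$ is $(c^TX)J$, where $J=I+(x-x_{10})h^T$. Thus $J^Tu$ is an evaluation of the quadratic in the sense of Section 2. A nonzero step from $x$ along $Jd$ that stays in $\Omega$ is a nonzero step from $w$ along $d$.

Apply Theorem 1 from $w=0$, where an evaluation is already available. At most $\max(n,3)$ more are needed. The first phase stores only $U_1,\dots,U_4$, a fixed number of other vectors, and ten pairs of vectors in $\mathbb R^3$. $\square$

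## APPENDIX 4

**Proof of Theorem 4**

Let $L$ be the null space of $C$, and let $P$ be the orthogonal projector onto $L$. Put $\gamma(x)=Pg(x)$, and let $B$ be the restriction of $PA$ to $L$. Then $\mathcal M=\{x:\gamma(x)=0\}$. Applying $P$ to an evaluation gives a positive multiple of $\gamma(x)$. The method has four stages.

*Stage 1 (at most four evaluations).* Evaluate at $x_1$. If $\gamma=0$ there, take one step in $L$, after which $\gamma\ne0$.

Choose a nonzero $s\in L$ orthogonal to the current value $\gamma_a$ of $\gamma$, and put $y=Bs$. Since $s^Ty>0$, the vectors $\gamma_a$ and $y$ are independent. Take two steps along $s$, of lengths $\lambda$ and $\lambda'$. The three values of $\gamma$ satisfy

$$\lambda'\gamma_a-(\lambda+\lambda')\gamma_b+\lambda\gamma_c=0,$$

and this is their only linear relation up to a factor. It determines their relative lengths, as in the collinear constructions of [9], [10]. Fixing the scale of $\psi$, we now know $\gamma_c$ and $y$. Also $s^T\gamma_c=(\lambda+\lambda')s^Ty\ne0$.

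Let $L'=\{d\in L:d^Ty=0\}$, a space of dimension $n-r-1\ge1$. A step along $d\in L'$ leaves $s^T\gamma$ unchanged. If $\gamma$ is known before the step and $s^T\gamma\ne0$, then, as in (5.1), the step gives the new value of $\gamma$, and hence $Bd$.

*Stage 2 (one evaluation).* Step along a nonzero $s'\in L'$ to obtain $y'=Bs'$, which is independent of $y$. Call the current point $z_0$.

*Stage 3 (at most $2r$ evaluations).* For $j=1,\dots,r$, step along the $j$-th row of $C$. If $\gamma=0$ at the new point, its value is known. Otherwise at least one of $y,y'$ is independent of $\gamma$, and we step along the corresponding vector $s$ or $s'$. The values of $\gamma$ before and after this step are independent, have known directions, and have a known difference. Both are therefore determined.

In either case call the current point $z_j$. Then all the $\gamma(z_j)$ are known. The points $Cz_0,\dots,Cz_r$ are affinely independent, since $CC^T$ is nonsingular.

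*Stage 4 (at most $n-r$ evaluations).* If $s^T\gamma=0$ at the current point, step along $s$. The new value of $\gamma$ is known from $y$, and now $s^T\gamma\ne0$. From this point on, each product $Bd$ with $d\in L'$ costs one step.

Let $P'$ be the orthogonal projector onto $L'$. We keep all further directions conjugate to $s$, as Beale [21] does for an arbitrary starting direction. The operator $P'B$ is symmetric positive definite on $L'$. By Lemma 2, at most $n-r-1$ products give vectors $w_j\in L'$ with

$$P'Bw_j=-P'\gamma(z_j),\qquad j=0,\dots,r .$$

Put

$$\bar z_j=z_j+w_j-\frac{s^T\gamma(z_j)}{s^Ty}\,s .$$

Then $P'\gamma(\bar z_j)=0$, so $\gamma(\bar z_j)$ is a multiple of $y$. Also $s^T\gamma(\bar z_j)=0$, because $y^Tw_j=0$. Hence $\gamma(\bar z_j)=0$.

Since $C\bar z_j=Cz_j$, the $r+1$ points $\bar z_j$ are affinely independent, and their affine hull is $\mathcal M$. The number of evaluations is at most $4+1+2r+(n-r)=n+r+5$, and $O(r+1)$ vectors are stored. $\square$
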